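# Universal Discrete Denoising for Channels with Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

DUDE and Neural DUDE learn a denoiser from noisy data through an estimated loss, which exists because every noisy symbol is aligned with one clean symbol. We remove this assumption. For every memoryless channel with synchronization errors whose output law determines its input law, we show that one denoiser attains the Bayes-optimal *edit distance* for *every* stationary source. A rank condition generalizing that of DUDE suffices, at any deletion probability below one. For the insertion–deletion–substitution channel we also construct an explicit estimated loss. Minimizing it over a class with window size $k$ and complexity $d$, such as a neural network, gives regret $\tilde O((kd/n)^{\alpha})$ on every individual sequence, for losses scored on the clean segment behind each noisy symbol. We determine the optimal exponent $\alpha$. It equals $1/2$ up to deletion probability $1/2$ and is strictly smaller beyond that point.

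## 1 Introduction

A universal denoiser knows the channel that corrupted the data but nothing about the data themselves. For a discrete memoryless channel (DMC) of full row rank, the DUDE of Weissman et al. (2005) competes with the best sliding-window rule on every individual sequence, and with the Bayes denoiser on every stationary source. It can be viewed as minimizing an unbiased estimate of the loss (Weissman et al., 2007). Neural DUDE (Moon et al., 2016) trains a network with this estimate, and Moon (2017) studied its performance through uniform concentration of the estimated loss.

The theory has been extended to general outputs (Dembo and Weissman, 2005), noise with memory (Zhang and Weissman, 2005), unknown channels (Gemelos et al., 2006; Frey et al., 2026) and unrestricted competitors (Ordentlich, 2013). To our knowledge, it does not cover channels that insert and delete symbols. Such errors are central in DNA sequencing, one of its main applications. DUDE-Seq (Lee et al., 2017) handles homopolymer errors through flow measurements, for which the channel is again aligned. Without alignment there is no channel matrix to invert, and the natural loss, edit distance, is not additive.

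In this paper we establish both kinds of universality for channels with synchronization errors. The main device is an estimated loss that cuts a span of variable length out of the noisy sequence and evaluates the denoiser across the cut. The channel is inverted only inside the span, so long contexts carry no exponential cost. A matching lower bound shows that the minimax regret has a phase transition.

The closest techniques come from other problems. Polyanskiy et al. (2017), following Moitra and Saks (2013), found a phase transition at erasure probability $1/2$ in population recovery. Our exponent reduces to theirs when there are no insertions, and Lemma 3 adapts their complex-analytic argument. Chen et al. (2021) estimate subword counts from many traces by analytic continuation in the deletion probability, an idea we use in Proposition 1. Mazooji and Shomorony (2024) estimate substring densities for deletion probability below $1/2$. These works estimate statistics of the clean data alone. Denoising requires the joint statistics of clean segments and their noisy contexts, from a single trace.

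Section 2 describes the setting and Section 3 states the results. Section 4 derives the theorems from four lemmas, and Section 5 lists open questions. The lemmas and the proposition are proved in Section 6.

## 2 Notations and Preliminaries

The clean and noisy alphabets $\mathcal X,\mathcal Z$ are finite. We write $\mathcal X^*$ for the finite words, $\emptyset$ for the empty word, $|u|$ for length and $\mathrm{ed}$ for Levenshtein distance. The concatenation $a_i\cdots a_j$ is $a_i^j$, and $a^n=a_1^n$. Constants $c,C>0$ depend only on the channel and on the range $r$ defined below.

### 2.1 Channels with synchronization errors

Following Dobrushin (1967), a channel assigns to each $a\in\mathcal X$ a law $\Gamma(\cdot|a)$ on $\mathcal Z^*$. We assume that $\Gamma(\emptyset|a)<1$ and that word lengths have exponential tails. Given $x\in\mathcal X^{\mathbb Z}$, the channel draws independent words $U_t\sim\Gamma(\cdot|x_t)$ and concatenates them without separators. The letters $Z_j$, $j\in\mathbb Z$, are numbered so that $Z_1$ is the first letter of $U_1U_2\cdots$.

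Let $T_j$ be the index of the word containing $Z_j$. The *clean segment* behind $Z_j$ is
$$S_j=x_{T_{j-1}+1}\cdots x_{T_j},$$
which may be empty. The denoiser sees only $Z^n$, and its target is $S^n$. For a DMC, $S_j=x_j$.

When the input is stationary with law $\mu$, we observe the output in *steady state*. That is, we reweight the joint law by $|U_0|/\mathbb E|U_0|$ and give index $0$ to a uniformly chosen letter of $U_0$. This standard Palm construction makes $(S_j,Z_j)$ stationary. The Bayes risk is
$$\mathbb D_n(\mu)=\inf_{g:\mathcal Z^n\to\mathcal X^*}\mathbb E\,\mathrm{ed}(S^n,g(Z^n)).$$
The channel is *identifiable* if distinct stationary input laws give distinct steady-state laws of $(Z_j)$.

The *IDS channel* (cf. Davey and MacKay, 2001) deletes $x_t$ with probability $p_d<1$, and otherwise passes it through a matrix $\mathbf\Pi$ of full row rank. In either case it then appends independent letters with law $\nu$, at least $m$ of them with probability $p_i^m$, where $p_i<1$. Put
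$$\iota=p_i,\qquad \delta=(1-p_i)p_d,\qquad \tau=(1-p_i)(1-p_d),$$
so that $\iota+\delta+\tau=1$, and define
$$\beta=\max\{1-\delta,\,1-\tau\},\qquad \alpha=\frac{1-\delta}{2\beta}.\tag{1}$$

### 2.2 Denoisers and losses

A *block rule* is a map $g:\mathcal Z^K\to\mathcal X^*$. To apply it, choose one of the $K$ offsets, cut $Z^n$ into blocks, apply $g$ to each, and drop the incomplete pieces at the ends. Charge each piece the edit distance between its reconstruction and its clean word. Let $\bar B_n(g)$ be the total charge divided by $n$, averaged over offsets.

A *sliding-window denoiser* is a map $f:\mathcal Z^{2k+1}\to\mathcal A$ into a finite set of actions, usually short words. Its loss is
$$\bar{\mathbf\Lambda}_n(f)=\frac1n\sum_{j=k+1}^{n-k}\mathbf\Lambda\big(S_j,f(Z_{j-k}^{j+k})\big).$$
Here $|\mathbf\Lambda|\le1$, and $\mathbf\Lambda$ has *range* $r\geq 1$, meaning that $\mathbf\Lambda(s,a)=0$ when $|s|>r$. After shifting and scaling, this covers the segment error $\mathbf 1\{s\ne a\}$ and edit distance capped at a constant.

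The *complexity* $d$ of a class $\mathcal F$ is one plus the logarithm of the largest number of distinct restrictions of $\mathcal F$ to at most $n^2$ inputs. In particular, $d\le1+\log|\mathcal F|$.

## 3 Main Results

**Theorem 1.** *For every identifiable channel there are randomized denoisers $\hat X_n:\mathcal Z^n\to\mathcal X^*$, depending only on the channel, with the following properties.*

*(a) For every block rule $g$,*
$$\limsup_{n\to\infty}\ \sup_x\ \mathbb E\Big[\tfrac1n\mathrm{ed}(S^n,\hat X_n(Z^n))-\bar B_n(g)\Big]\le0 .$$

*(b) For every stationary source $\mu$, in steady state,*
$$\lim_{n\to\infty}\tfrac1n\mathbb E\,\mathrm{ed}(S^n,\hat X_n(Z^n))=\lim_{n\to\infty}\tfrac1n\mathbb D_n(\mu).$$

*Remark:* No ergodicity or mixing is assumed. Some condition on the channel is needed, since two symbols with the same law $\Gamma(\cdot|a)$ cannot be told apart. The following one is easy to check.

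**Proposition 1.** *For $U\sim\Gamma(\cdot|a)$, consider the four matrices whose $(a,z)$ entries are the expected number of occurrences of $z$ in $U$, and the probabilities that $U$ equals $z$, begins with $z$, and ends with $z$. If all four have full row rank, the channel is identifiable.*

*Remark:* For a DMC all four matrices equal $\mathbf\Pi$, so we recover the assumption of DUDE. For an IDS channel each has the form $u\mathbf\Pi+v\mathbf 1\nu^\top$ with $u>0$ and $v\ge0$. A left null vector of such a matrix sums to zero and hence annihilates $\mathbf\Pi$. Thus every IDS channel is identifiable. So is every channel that repeats each symbol a random, symbol-dependent number of times, possibly zero, provided that exactly one copy has positive probability.

For IDS channels we can give rates. Given coefficients $c_s(y)$ for $|s|\le r$ and $y\in\mathcal Z^*$ with $|y|\le M$, define the estimated loss
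$$\mathbf L_j(f)=\sum_{m=0}^{M}\sum_{|s|\le r}\sum_{z\in\mathcal Z}\kappa(s,z)\,c_s(Z_j^{j+m-1})\,\mathbf\Lambda\big(s,f(Z_{j-k}^{j-1}\,z\,Z_{j+m}^{j+m+k-1})\big),\tag{2}$$
where
$$\kappa(s,z)=\delta^{|s|}\iota\,\nu(z)+\mathbf 1\{s\neq\emptyset\}\,\delta^{|s|-1}\tau\,\mathbf\Pi(s_{|s|},z).$$
Its average $\bar{\mathbf L}_n(f)=\frac1n\sum_{j=k+2}^{n-k-M}\mathbf L_j(f)$ depends only on $Z^n$.

**Theorem 2.** *Consider an IDS channel, a loss of range $r$, and a class $\mathcal F$ with $\xi=(k+1)d/n\le1$, where $n\ge2$. There are explicit coefficients, with $M\le C\log^2n$, such that for every $x$,*
$$\mathbb E\max_{f\in\mathcal F}\big|\bar{\mathbf L}_n(f)-\bar{\mathbf\Lambda}_n(f)\big|\le C(\log n)^{4r+3}\,\xi^{\alpha}.$$
*Consequently, a minimizer $\hat f$ of $\bar{\mathbf L}_n$ over $\mathcal F$ satisfies*
$$\mathbb E\Big[\bar{\mathbf\Lambda}_n(\hat f)-\min_{f\in\mathcal F}\bar{\mathbf\Lambda}_n(f)\Big]\le2C(\log n)^{4r+3}\,\xi^{\alpha}.$$

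*Remark:* Suppose a ReLU network with $W$ weights and $L$ layers selects the action with the largest output. Each comparison of two outputs has VC dimension $O(WL\log W)$ (Bartlett et al., 2019). For a fixed action set, Sauer's lemma then gives regret $\tilde O((kWL/n)^\alpha)$. Minimizing $\bar{\mathbf L}_n$ is a cost-sensitive classification problem with $O(n\log^2n)$ examples. For a DMC, (2) is exactly the estimated loss of Neural DUDE.

**Theorem 3.** *Let $0<p_d<1$, and consider either of the following problems.*

*(a) The alphabets and actions are $\{\pm1\}$, $\mathbf\Pi$ is binary symmetric with crossover probability below $1/2$, $\nu$ is uniform, and $p_i\in[0,1)$. The task is to guess an isolated missing symbol: $\mathbf\Lambda(s,a)=\mathbf 1\{|s|=2,\ s_1\ne a\}$. The rules $f_\pm$ output $\pm Z_j$.*

*(b) The alphabets are $\{0,1,2\}$ and the channel only deletes. The loss is segment error, and the actions are words of length at most two. The rule $f_+$ outputs $Z_j$. So does $f_-$, except that it outputs $12$ when $Z_{j-1}Z_j=02$.*

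*For large $n$ and every randomized map from $Z^n$ to a sequence of actions, there is an $x$ on which its expected loss exceeds $\min_\pm\mathbb E\bar{\mathbf\Lambda}_n(f_\pm)$ by at least $c\,n^{-\alpha}(\log n)^{-4}$.*

*Remark:* The minimax regret in these problems is therefore $n^{-\alpha}$ up to logarithms. By (1), $\alpha=1/2$ exactly when $p_d\le1/2$, whatever the insertion rate. Without insertions, $\alpha=(1-p_d)/(2p_d)$ for $p_d>1/2$.

## 4 Proof of the Main Results

We show that local averages concentrate despite the loss of alignment (Lemma 1), and that identifiability lets us estimate them from the output (Lemma 2). An analytic estimate (Lemma 3) then gives both the explicit inversion (Lemma 4) and the lower bound.

### 4.1 Additional notations and definitions

A *local function of width $w$* is a bounded function $\varphi$ of the window $(S_i,Z_i)_{|i-j|\le w}$. Its value at $j$ is $\varphi_j$. It is *observable* if it depends only on the letters $Z_i$.

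Consider the IDS channel with a fixed input $x$. After emitting a letter, it inserts, deletes or transmits with probabilities $\iota,\delta,\tau$, and after a deletion it faces the same choice again. Hence, for $j\ge2$, given the past and $T_{j-1}=t$, the pair $(S_j,Z_j)$ equals $(s,z)$ with probability $\kappa(s,z)\mathbf 1\{x_{t+1}^{t+|s|}=s\}$.

We express this through operators on $\ell^\infty(\mathbb Z)$, in the manner of observable operator models (Jaeger, 2000):
$$(\mathsf P_ah)(t)=\mathbf 1\{x_{t+1}=a\}\,h(t+1),\qquad \mathsf Q_z=\sum_s\kappa(s,z)\mathsf P_s .$$
An operator indexed by a word is the product over its letters. Both $\mathsf P=\sum_a\mathsf P_a$ and $\mathsf Q=\sum_z\mathsf Q_z$ are stochastic. With $\mathsf D=I-\delta\mathsf P$, summing the geometric series gives
$$\mathsf D\mathsf Q_z=\iota\nu(z)I+\tau\sum_a\mathbf\Pi(a,z)\mathsf P_a.$$
Since $\mathbf\Pi\mathbf\Pi^\dagger=I$ for the pseudoinverse $\mathbf\Pi^\dagger$, it follows that
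$$\mathsf Q=\frac{\iota I+\tau\mathsf P}{I-\delta\mathsf P},\qquad \mathsf P_a=\frac1\tau\sum_z\mathbf\Pi^\dagger(z,a)\big(\mathsf D\mathsf Q_z-\iota\nu(z)I\big).\tag{3}$$
Products of the $\mathsf Q_z$ describe observable events, while the $\mathsf P_s$ describe hidden ones.

### 4.2 Four lemmas

Full proofs are in Section 6.

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $\mathcal G$ be a class of local functions of width $w$, bounded by one, with at most $\mathcal N$ restrictions to any $C_0n$ windows. For all $x$ and $n\ge2$,*
$$\mathbb E\sup_{\varphi\in\mathcal G}\Big|\frac1n\sum_{j=1}^n(\varphi_j-\mathbb E\varphi_j)\Big|\le C\sqrt{\frac{(w+\log n)\log(2\mathcal N)}n}.$$

*Proof sketch:* We group the terms by input position, where the dependence has short range.

**Lemma 2.** *Let the channel be identifiable. For every local $\varphi$ and $\epsilon>0$ there is an observable local $\psi$ such that*
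$$\sup_x\ \mathbb P\Big(\Big|\frac1n\sum_{j=1}^n(\varphi_j-\psi_j)\Big|>\epsilon\Big)\to0 .$$

*Proof sketch:* By duality, an obstruction would give two stationary sources with the same output law.

**Lemma 3.** *Let $(a,b)$ be $(\iota,\delta)$ or $(\delta,\iota)$. For $\lambda\ge2$, put $\gamma=1-1/\lambda$ and*
$$w(t)=\frac{a+\tau t}{1-bt},\qquad R=\frac{1-\gamma a}{b+\gamma\tau},\qquad B_\lambda(u)=\exp\Big(-\lambda(1-a)\frac{1+\gamma u}{1-\gamma u}\Big).$$
*Then $c/\lambda\le R-1\le C/\lambda$, and $|B_\lambda|\le1$ on $|u|<1/\gamma$. For $|t|<R$ we have $|w(t)|<1/\gamma$ and*
$$|B_\lambda(w(t))|\le Ce^{-\lambda(1-\tau)}.$$

*Proof sketch:* The map $\gamma w$ sends $|t|<R$ onto a disc tangent to the unit circle at $1$.

**Lemma 4.** *For each integer $H\ge r$ there are real coefficients $c_s(y)$, independent of $x$ and supported on $|y|\le M=CH^2$, such that for all $|s|\le r$,*
$$\Big\|\mathsf P_s-\sum_yc_s(y)\mathsf Q_y\Big\|\le CH^{3r}e^{-H(1-\delta)},\qquad |c_s(y)|\le CH^{4r}e^{H(\delta-\tau)_+}.$$

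*Proof sketch:* We approximate $\mathsf D$ in (3) by polynomials in $\mathsf Q$, sharing one accuracy budget among all factors.

### 4.3 Proof of the theorems

*Proof of Theorem 1:* For a block rule $g$ of length $K$, put
$$\varphi^g_j=\frac1K\Big[\mathrm{ed}\big(S_j^{j+K-1},g(Z_j^{j+K-1})\big)-|S_j^{j+K-1}|\Big].$$
This is a local function, because $|\mathrm{ed}(s,a)-|s||\le|a|$. By definition,
$$n\bar B_n(g)=|S^n|+\sum_{j=1}^{n-K+1}\varphi_j^g.\tag{4}$$
Edit distance is subadditive under concatenation. So the edit distance incurred by $g$, averaged over a uniform offset, is at most $n\bar B_n(g)$.

Enumerate all block rules as $g_1,g_2,\dots$. For $i\le m$, let $\psi^{i,m}$ be given by Lemma 2 for $\varphi^{g_i}$ and $\epsilon=1/m$. Let the integer $C_m\geq1$ bound the widths and absolute values of these $2m$ functions, and put
$$\Delta_{n,m}=\max_{i\le m}\Big|\frac1n\sum_{j=1}^n(\varphi_j^{g_i}-\psi_j^{i,m})\Big|.$$
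As $\Delta_{n,m}\le2C_m$, Lemma 2 gives $\limsup_n\sup_x\mathbb E\Delta_{n,m}^2\le m^{-2}$. Choose $m=m(n)\to\infty$ so slowly that $C_m^2/n\to0$ and $\sup_x\mathbb E\Delta_{n,m}^2\to0$.

The denoiser selects the rule $\hat g\in\{g_1,\dots,g_m\}$ that minimizes $\sum_{C_m<j\le n-C_m}\psi_j^{i,m}$, and applies it at a uniform offset. By (4), for every $i\le m$,
$$\bar B_n(\hat g)\le\bar B_n(g_i)+2\Delta_{n,m}+O(C_m^2/n).\tag{5}$$
This proves (a).

Passing to steady state reweights the law by a square-integrable density and shifts the indices by less than $|U_0|$. The shift changes $\Delta_{n,m}$ by at most $4C_m|U_0|/n$. By Cauchy–Schwarz, $\mathbb E\Delta_{n,m}\to0$ in steady state too. Stationarity and (4) give
$$\mathbb E\bar B_n(g)\to\tfrac1K\mathbb E\,\mathrm{ed}(S^K,g(Z^K)).$$
By (5), the normalized risk of our denoiser has limit superior at most $\inf_K\mathbb D_K(\mu)/K$. It is also at least $\mathbb D_n(\mu)/n\ge\inf_K\mathbb D_K(\mu)/K$. Both limits in (b) therefore exist and agree. ∎

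*Proof of Theorem 2:* Take the coefficients of Lemma 4 with
$$H=r+\Big\lceil\frac{\log(1/\xi)}{2\beta}\Big\rceil\le C\log n.$$
For $j\ge k+2$, let $\pi$ be the law of $T_{j-k-1}$. The Markov property gives
$$\mathbb E\,\mathbf\Lambda\big(S_j,f(Z_{j-k}^{j+k})\big)=\sum_{|s|\le r}\sum_z\kappa(s,z)\sum_{u,v\in\mathcal Z^k}\mathbf\Lambda(s,f(uzv))\,\pi(\mathsf Q_u\mathsf P_s\mathsf Q_v\mathbf 1).$$
By (2), $\mathbb E\mathbf L_j(f)$ is the same expression with $\mathsf P_s$ replaced by $\sum_yc_s(y)\mathsf Q_y$.

For fixed $s,z,u$, the function $\sum_v\mathbf\Lambda(s,f(uzv))\mathsf Q_v\mathbf 1$ is bounded by one. The nonnegative measures $\pi\mathsf Q_u$ have masses summing to one. The two expectations thus differ by at most $CH^{3r}e^{-H(1-\delta)}$, independently of $k$.

The function $\mathbf L_j(f)$ has width at most $k+M$ and is bounded by
$$G=CH^{4r+2}e^{H(\delta-\tau)_+}.$$
Its values on $C_0n$ windows are determined by the values of $f$ on at most $C_0n|\mathcal Z|(M+1)$ inputs. This is at most $n^2$ for large $n$, and bounded $n$ can be absorbed into $C$. Apply Lemma 1 to both losses. The omitted boundary terms contribute $O(G\min\{1,(k+M)/n\})$, so
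$$\mathbb E\max_f|\bar{\mathbf L}_n(f)-\bar{\mathbf\Lambda}_n(f)|\le CH^{3r}e^{-H(1-\delta)}+CG\sqrt{\frac{(k+M+\log n)d}{n}} .$$
The square root is at most $C\sqrt\xi\log n$. Since $(1-\delta)+(\delta-\tau)_+=\beta$, both $e^{-H(1-\delta)}$ and $e^{H(\delta-\tau)_+}\sqrt\xi$ are at most $C\xi^\alpha$. This proves the first bound. The second follows from $\bar{\mathbf L}_n(\hat f)\le\bar{\mathbf L}_n(f)$ for all $f\in\mathcal F$. ∎

*Proof of Theorem 3:* We draw a uniform sign $\theta$, and then a random $x$ whose law depends on $\theta$. It suffices to bound from below the average excess loss over $f_\theta$. Set
$$\lambda=\Big\lceil\frac{\log n+4\log\log n}{2\beta}\Big\rceil,\qquad \eta=e^{-\lambda\beta},\qquad \epsilon=e^{-\lambda(1-\delta)} .$$
Then $\eta\le\epsilon$, $\ \eta\sqrt n\le(\log n)^{-2}$ and $\epsilon\ge cn^{-\alpha}(\log n)^{-2}$. We will obtain an average excess of at least $c\epsilon/\lambda^2$.

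Use Lemma 3 with $(a,b)=(\delta,\iota)$. Then $w$ is the generating function of $|U_t|$. Let $B=B_\lambda$ if $\delta>\tau$, and $B\equiv\epsilon$ otherwise. Define
$$p(u)=\sum_lp_lu^l=\frac{1-\gamma}{1-\gamma u},\qquad e(u)=\sum_le_lu^l=(1-\gamma)B(u).$$
Cauchy's estimate gives $|e_l|\le p_l$. Also $e_0=\epsilon/\lambda$ and $e_1\le0$.

Let $\pi_m$ and $b_m$ be the Taylor coefficients of $p\circ w$ and $e\circ w$. We have
$$p(w(t))=\frac{(1-\gamma)(1-\iota t)}{(1-\gamma\delta)(1-t/R)},\qquad 1-\iota R=\frac{\gamma(\tau+\iota\delta)}{\iota+\gamma\tau}\ge\frac\tau2 .$$
Moreover, $|e(w(t))|\le C\eta/\lambda$ on $|t|<R$. Hence
$$|b_m|\le C\eta R^{-m}/\lambda\le C\eta\,\pi_m .\tag{6}$$

Both sources below consist of independent blocks of mean length $O(\lambda)$, starting at $x_1$. Let $J=\lfloor cn/\lambda\rfloor$. By Markov's inequality, for small $c$ the first $J$ blocks produce more than $n/2$ letters with probability at most $(1-\delta)/2$.

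*Problem (a).* Use $J$ blocks, and let all symbols outside them be independent uniform signs. A block consists of a marker $A$, then $L$ uniform signs, then a marker $A'$, with
$$\mathbb P_\theta(L=l,\,A=a,\,A'=a')=\tfrac14(p_l+\theta e_laa').$$

We give the denoiser more information. For each block, reveal the word of each marker, whether that marker was deleted, and the concatenation $V$ of the middle words. Reveal also every word outside the blocks. These data determine $Z^n$.

Let $\rho>0$ be one minus twice the crossover probability. Relative to the law with $\theta=0$, the data of a block have density one if a marker was deleted. Otherwise their density is $1+\theta\rho^2zz'b_m/\pi_m$, where $m=|V|$ and $z,z'$ are the received markers. By (6), the $\chi^2$-divergence for any set of blocks is at most $(1+C\eta^2)^J-1$. So the laws under $\theta=\pm1$ are within $C(\log n)^{-2}$ in total variation.

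Since $\mathbf\Lambda(s,a)=\frac12\mathbf 1\{|s|=2\}(1-s_1a)$, it suffices to compare the *gains*
$$\sum_{j=1}^n\mathbb E\big[\mathbf 1\{|S_j|=2\}(S_j)_1\,a_j\big]$$
of action sequences $(a_j)$. A symbol $x_t$ begins a two-letter segment exactly when $U_t$ is empty and both neighboring words are nonempty. A deleted symbol that is not a marker is uniform and independent of all words, so it contributes nothing.

Fix a marker, say $A$; the case of $A'$ is symmetric. Let $\mathcal E$ be the event that its word is empty and that the word of its neighbor inside the block is nonempty. For a value $y$ of this block's data, put
$$\sigma_\theta(y)=\mathbb E_\theta[A\,\mathbf 1_{\mathcal E};\,y].$$
This is affine in $\theta$ and vanishes at $\theta=0$, so $\sigma_\theta=\theta\sigma_1$. Separating $L=0$ from $L\ge1$ shows that $\sum_y|\sigma_1(y)|$ is at most $e_0$ plus the sum of the absolute Taylor coefficients of
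$$\sum_{l\ge1}e_l\,(w(t)-\delta)\,w(t)^{l-1}=\Big(1-\frac{\delta}{w(t)}\Big)\big(e(w(t))-e_0\big).$$
This function vanishes if $\delta\le\tau$. If $\delta>\tau$ and $n$ is large, then $|w|\ge c$ on $|t|<R$, so the function is bounded there by $C\epsilon/\lambda$. Cauchy's estimate gives $\sum_y|\sigma_1(y)|\le C\epsilon$.

The relevant index $j$, the action $a_j$, the condition $j\le n$ and the word of the other neighbor are determined by the revealed data and the denoiser's randomness. The marker's contribution is therefore $\theta\sum_y\sigma_1(y)\,\mathbb E_\theta h(y,\cdot)$, where $|h|\le1$ and the expectation is over everything outside the block. Its average over $\theta$ is at most $C\epsilon(\log n)^{-2}$. The denoiser's average gain is thus at most $CJ\epsilon(\log n)^{-2}$.

For $f_\theta$, only adjacent markers of a block with $L=0$ contribute, since all other adjacent symbols are uncorrelated given the block lengths. With probability at least $(1-\delta)/2$, the word preceding a given block is nonempty and at most $n/2$ letters have been produced. This event is independent of the block. The gain of $f_\theta$ is consequently at least
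$$J\cdot\tfrac{1-\delta}2\cdot\delta(1-p_d)\,\rho\,e_0\ge cJ\epsilon/\lambda .$$
Subtracting the two gains and dividing by $2n$ gives $c\epsilon/\lambda^2$.

*Problem (b).* Use blocks $0^N1^L2^N$ with $N=\lceil C\log n\rceil$. Let $\mathbb P_\theta(L=l)$ be proportional to $\tilde p_l+\theta e_l$, where $\tilde p_0=\delta p_1$ and $\tilde p_l=p_l$ otherwise. These weights are nonnegative for large $n$.

Reveal the number of surviving symbols in each run of the first $n$ blocks. Replacing $p_0$ by $\tilde p_0$ affects only $\pi_0$, and by a bounded factor. Thus (6) again bounds the total variation between the two laws of the data by $C(\log n)^{-2}$. Except with probability $n^{-2}$, every run of zeros or twos in these blocks has a survivor. We work on that event, on which the data determine $Z^n$.

A run of length $l$ with $m\ge1$ survivors has $\binom{l-g-1}{m-1}$ deletion patterns with $g$ deletions in a specified gap. This is nonincreasing in $g$. Runs are independent given the data, so the most likely value of $S_j$ is $Z_j$ unless $Z_{j-1}Z_j=02$.

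At such a boundary, $S_j=0^g1^L2^{g'+1}$ with $g,L,g'$ conditionally independent. Every action other than $12$ is then dominated by $2$, for both values of $\theta$. Furthermore,
$$\mathbb P_\theta(S_j=2\mid\text{data})-\mathbb P_\theta(S_j=12\mid\text{data})=\theta\,\omega_j\,\frac{e_0-\delta e_1}{\sum_l(\tilde p_l+\theta e_l)\delta^l},$$
where $\omega_j=\mathbb P(g=g'=0\mid\text{data})$ does not depend on $\theta$. The fraction is at least $c\epsilon$. Hence $f_\theta$ is optimal at every position given $\theta$ and the data. At each $02$ boundary, the excess losses of any action under the two values of $\theta$ add up to at least $c\epsilon\omega_j$.

Let $\Omega\le J$ be the sum of $\omega_j$ over such boundaries with $j<n$ in the first $J$ blocks. A run of ones leaves no survivor with probability at least $c/\lambda$. Independently, its two neighboring symbols survive with probability $\tau^2$. So $\mathbb E_+\Omega\ge cJ/\lambda$. Integrating against the minimum of the two laws, the average total excess loss is at least
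$$c\epsilon\big(\mathbb E_+\Omega-CJ(\log n)^{-2}\big)-O(1/n)\ge cJ\epsilon/\lambda.$$
Dividing by $n$ completes the proof. ∎

## 5 Concluding Remarks and Future Work

Universal denoising does not require an aligned channel. Identifiability suffices for Bayes-optimal edit distance. On IDS channels the estimated-loss method attains the optimal regret exponent, which changes at deletion probability $1/2$.

Several questions remain. Theorem 1 gives no rate, its estimated loss comes from a duality argument, and its Bayes benchmark is not told the length of the clean word. Theorem 2 scores each segment separately, and we do not know whether one can compete on individual sequences when the competitor is scored by global edit distance. Theorem 3 matches the dependence on $n$ but not on $k$ or $d$. Finally, we have not tested (2) on sequencing data.

## 6 Detailed proofs

### 6.1 Proof of Proposition 1

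Suppose that $\mu_1$ and $\mu_2$ have the same steady-state output law, and put
$$\sigma=\frac{\mu_1}{\mathbb E_{\mu_1}|U_0|}-\frac{\mu_2}{\mathbb E_{\mu_2}|U_0|}.$$
It suffices to show that $\sigma=0$. Write $\sigma(v)$ for the mass of the cylinder of a word $v$. Let $d_a=\Gamma(\emptyset|a)$, and let $d_g$ be the product of $d_a$ over the letters of $g$. For $v=v_1\cdots v_m$ define
$$F_v(t)=\sum_{g_1,\dots,g_{m-1}\in\mathcal X^*}\sigma(v_1g_1v_2\cdots g_{m-1}v_m)\prod_id_{g_i}t^{|g_i|}.$$
The cylinders with prescribed gap lengths are disjoint. So $F_v$ is analytic on $|t|<1/\max_ad_a$, a disc containing $0$ and $1$.

We first show that $F_v(1)=0$, by induction on $m$. For $y\in\mathcal Z^m$, the expected number of occurrences of $y$ that start in $U_0$ has $\sigma$-integral zero. Classify each occurrence by the sequence $v$ of input symbols whose words supply its letters. This gives
$$\sum_{1\le|v|\le m}F_v(1)\,N(v,y)=0,$$
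where $N$ depends only on the channel. Terms with $|v|<m$ vanish by induction.

For $m=1$, $N$ is the matrix of expected counts. For $|v|=m\ge2$, each word supplies exactly one letter. The first word ends with $y_1$, the last begins with $y_m$, and the others are single letters. So $N$ is a tensor product of the other three matrices. In both cases it has full row rank, and $F_v(1)=0$.

Differentiation marks one letter in a gap:
$$F_v'(t)=\sum_{i=1}^{m-1}\sum_ad_a\,F_{v_1\cdots v_i\,a\,v_{i+1}\cdots v_m}(t).$$
Hence every derivative of $F_v$ vanishes at $1$. Therefore $F_v\equiv0$ and $\sigma(v)=F_v(0)=0$. ∎

### 6.2 Proof of Lemma 1

Cut the input into blocks $\{(q-1)b+1,\dots,qb\}$, where $b=\lceil C_1(w+\log n)\rceil$. We may assume $b\le n$, since otherwise the bound is trivial. Call a block *regular* if it produces between $w+1$ and $C_2b$ letters. For suitable $C_1,C_2$, Chernoff's bound shows that a block is irregular with probability at most $n^{-2}$.

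Choose $J\le Cn/b$ so that $n'=|U_1\cdots U_{Jb}|$ has mean within $Cb$ of $n$. Then $\mathbb E|n'-n|\le C(b+\sqrt n)$. Let $V_q(\varphi)$ be the sum of $\varphi_j$ over the letters produced by block $q$ if blocks $q-1,q,q+1$ are regular, and zero otherwise. It depends only on the words of these three blocks, and $|V_q|\le C_2b$.

With probability at least $1-C/n$, blocks $0,\dots,J+1$ are all regular, and then $\sum_{q=1}^JV_q(\varphi)=\sum_{j=1}^{n'}\varphi_j$. Therefore
$$\mathbb E\sup_\varphi\Big|\sum_{j=1}^n\varphi_j-\sum_{q=1}^JV_q(\varphi)\Big|\le C(b+\sqrt n)\le C\sqrt{nb}.$$
This also bounds the difference of the means, uniformly in $\varphi$.

Within each residue class of $q$ modulo $3$, the $V_q$ are independent. They involve at most $C_2Jb\le C_0n$ windows, so the vector $(V_q(\varphi))_q$ takes at most $\mathcal N$ values as $\varphi$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected uniform deviation of each residue class by
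$$2C_2b\sqrt{2J\log(2\mathcal N)}\le C\sqrt{nb\log(2\mathcal N)}.$$
Sum over the three classes and divide by $n$. ∎

### 6.3 Proof of Lemma 2

For a local $\varphi$ of width $w$, define a function on $\mathcal X^{\mathbb Z}$ by
$$\tilde\varphi(x)=\mathbb E\sum_{j:\,T_j=0}\varphi_j .$$
It is continuous. Indeed, if two inputs agree on $[-b,b]$, couple their words there. The two sums agree once each of $[-b,-1]$ and $[1,b]$ produces more than $w$ letters. This event is independent of $U_0$, and its probability tends to one uniformly as $b\to\infty$. Note that the steady-state mean of $\varphi$ under $\mu$ is $\int\tilde\varphi\,d\mu\big/\int\tilde1\,d\mu$, and that $\tilde 1>0$.

Let $\vartheta$ be the shift. We claim that the functions $\tilde\psi+G\circ\vartheta-G$, with $\psi$ observable and $G$ continuous, are dense in $C(\mathcal X^{\mathbb Z})$. Otherwise the Hahn–Banach and Riesz theorems give a nonzero finite signed measure $\sigma$ that annihilates them.

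Such a $\sigma$ is shift-invariant, and so are its positive and negative parts. Taking $\psi=1$ shows that both parts are nonzero. After normalization they are mutually singular stationary sources under which every observable function has the same steady-state mean. This contradicts identifiability.

Thus, for any $\epsilon'>0$, there are $\psi$ and $G$ with
$$\|\tilde\varphi-\tilde\psi-G\circ\vartheta+G\|_\infty\le\epsilon'.$$
Choose $N\le Cn$ so that $|U_1\cdots U_N|$ has mean within $C$ of $n$. Its variance is $O(n)$. Uniformly in $x$,
$$\Big|\mathbb E\sum_{j=1}^n(\varphi_j-\psi_j)\Big|\le\Big|\sum_{t=1}^N(\tilde\varphi-\tilde\psi)(\vartheta^tx)\Big|+O(\sqrt n)\le Cn\epsilon'+2\|G\|_\infty+O(\sqrt n).$$
Take $\epsilon'=\epsilon/(2C)$, and apply Lemma 1 and Markov's inequality to the single function $\varphi-\psi$. ∎

### 6.4 Proof of Lemma 3

We have $R-1=(1-\gamma)(a+\tau)/(b+\gamma\tau)$, which is of order $1/\lambda$. Also $|B_\lambda(u)|\le1$ for $|u|<1/\gamma$, because $(1+v)/(1-v)$ has positive real part when $|v|<1$.

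The function $w$ has nonnegative Taylor coefficients, $bR<1$, and $w(R)=1/\gamma$. Hence $|w(t)|<1/\gamma$ for $|t|<R$. Writing $t=Rv$, a direct calculation gives
$$\frac{1+\gamma w(t)}{1-\gamma w(t)}=\frac{A+A'}2+\frac{A-A'}2\cdot\frac{1+v}{1-v},\qquad A=\frac{1+\gamma a}{1-\gamma a},\quad A'=\frac{b-\gamma\tau}{b+\gamma\tau}.$$
Since $A\ge1\ge A'$, the real part is at least $(A+A')/2$. The quantity $(1-a)(A+A')/2$ is smooth in $\gamma\in[1/2,1]$ and equals $1-\tau$ at $\gamma=1$. It is therefore at least $1-\tau-C/\lambda$, which gives the claim. ∎

### 6.5 Proof of Lemma 4

Use Lemma 3 with $(a,b)=(\iota,\delta)$. Then $\mathsf Q=w(\mathsf P)$ by (3), and
$$1-\delta t=\frac{\tau+\delta\iota}{\tau+\delta w(t)}.\tag{7}$$
As $\|\mathsf P\|=\|\mathsf Q\|=1$, a power series in either operator has norm at most the sum of its absolute coefficients. The coefficients of $w$ are nonnegative and sum to one, so compositions with $w$ can be evaluated term by term.

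*One factor.* For each integer $\lambda\ge2$ we construct a real polynomial $q_\lambda$ of degree at most $C\lambda^2$, with coefficients bounded by $C\lambda e^{\lambda(\delta-\tau)_+}$, such that
$$\|\mathsf D-q_\lambda(\mathsf Q)\|\le C\lambda^2e^{-\lambda(1-\delta)}.\tag{8}$$
If $\delta<\tau$, then by (7) it suffices to truncate the geometric series of $(\tau+\delta\iota)/(\tau+\delta u)$ at degree $C\lambda$.

Suppose $\delta\ge\tau$, and let $u_0=-\tau/\delta$. Since $1-\iota=\delta+\tau$, we have $B_\lambda(u_0)\ge ce^{-\lambda(\delta-\tau)}$. Define
$$q(u)=\frac{\tau+\delta\iota}{\tau+\delta u}\Big(1-\frac{B_\lambda(u)}{B_\lambda(u_0)}\Big).$$
The singularity at $u_0$ is removable, so $q$ is analytic on $|u|<1/\gamma$. On the boundary of this disc, $|\tau+\delta u|\ge\delta/\lambda$. By Cauchy's estimate on circles approaching the boundary, the $m$-th coefficient of $q$ is at most $C\lambda e^{\lambda(\delta-\tau)}\gamma^m$ in absolute value.

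By (7),
$$(1-\delta t)-q(w(t))=(1-\delta t)\,\frac{B_\lambda(w(t))}{B_\lambda(u_0)}.$$
Lemma 3 bounds the right side by $Ce^{-\lambda(1-\delta)}$ on $|t|<R$. Its absolute coefficients therefore sum to at most $C\lambda e^{-\lambda(1-\delta)}$. Let $q_\lambda$ be the truncation of $q$ at degree $2\lambda^2$. The discarded coefficients have absolute sum at most $C\lambda^2e^{-\lambda}$, and (8) follows.

*Several factors.* Put $q_1=0$ and $\Delta_h=q_{h+1}-q_h$ for $h\ge1$. Then
$$\mathsf D=\sum_{h\ge1}\Delta_h(\mathsf Q),\qquad\|\Delta_h(\mathsf Q)\|\le Ch^2e^{-h(1-\delta)}.$$
Each $\Delta_h$ has degree at most $Ch^2$ and coefficients bounded by $Che^{h(\delta-\tau)_+}$.

By (3), $\mathsf P_s$ is a fixed linear combination of products $\mathsf D\mathsf Q_{z_1}\cdots\mathsf D\mathsf Q_{z_l}$ with $l\le r$. Expand every $\mathsf D$, and keep the terms
$$\Delta_{h_1}(\mathsf Q)\mathsf Q_{z_1}\cdots\Delta_{h_l}(\mathsf Q)\mathsf Q_{z_l},\qquad h_1+\dots+h_l\le H .$$
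The discarded terms have total norm at most
$$C\sum_{h>H}h^{3r}e^{-h(1-\delta)}\le CH^{3r}e^{-H(1-\delta)}.$$

The retained terms expand into at most $CH^{3r}$ monomials $\mathsf Q^{m_1}\mathsf Q_{z_1}\cdots\mathsf Q^{m_l}\mathsf Q_{z_l}$. Each has degree at most $CH^2$ and a coefficient bounded by $CH^re^{H(\delta-\tau)_+}$. Since $\mathsf Q^m=\sum_{|y|=m}\mathsf Q_y$, each monomial is a sum of operators $\mathsf Q_y$ over distinct words $y$. Collecting terms defines $c_s(y)$ and gives the stated bounds. ∎
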